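# THE FEWEST LOCAL MINIMA OF ℓ_p DIVERSITY MEASURES AT FIXED REDUNDANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $0\le p<1$, the local minima of an $\ell_p$ diversity measure over an $N\times M$ dictionary with the unique representation property are the basic solutions. Wipf and Rao counted them for signals with random weights. How far can the count be reduced if the signal and the dictionary are chosen freely? We prove that, for every real dictionary with this property and every nonzero signal, at most a fraction $(1+o(1))N/M$ of the bases give a solution with fewer than $N$ nonzero entries. Here $M\to\infty$, uniformly in $N$. At any fixed redundancy $M/N>1$, there are therefore at least $(1-o(1))\binom{M-1}{N}$ local minima with $N$ nonzero entries. A Fourier dictionary shows that the constant is optimal. Geometrically, this determines asymptotically the fewest ordinary hyperplanes that a real point set can span when the dimension is proportional to the number of points. The proof uses a recent theorem on collinear triples in the plane.

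## 1. INTRODUCTION

Let $\Phi\in\mathbb R^{N\times M}$ with $M>N$, and let $t\neq0$. A standard way to seek a sparse representation of $t$ is to solve

$$\min_w\ \sum_{i=1}^M|w_i|^p\qquad\text{s.t. } t=\Phi w,\qquad 0\le p<1. \tag{1}$$

We assume throughout the unique representation property (URP): any $N$ columns of $\Phi$ form a basis. Each basis gives a *basic solution*, which is *degenerate* if it has fewer than $N$ nonzero entries. Wipf and Rao [1] showed that the local minima of (1) are exactly the basic solutions. For a signal built from $D_0<N$ columns with continuously distributed weights, they showed that there is almost surely only one degenerate solution. The number of local minima is then

$$\mathcal L=\binom MN-\binom{M-D_0}{N-D_0}+1. \tag{2}$$

For structured signals, many degenerate solutions can coexist, and each one merges several bases into a single minimum. Could this remove most of the local minima? The smallest value of (2) is $\binom{M-1}{N}+1$, attained at $D_0=1$. This value is quoted as a general lower bound in [2, 3], but we will see that it can fail.

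The question is equivalent to Sylvester's problem on ordinary hyperplanes for $M$ points in dimension $d\triangleq M-N$. Let $g$ be the fraction of bases that give a degenerate solution. Ball and Monserrat [4, Thms. 2.4, 5.3] proved that $1-g$ is at least of order $1/N$ when $d\ge2$, and that

$$g\le \frac{N}{d+2}. \tag{3}$$

Lin and Swanepoel [5] solved the problem exactly when $d\ge4$ and $M$ exceeds a constant times $d^32^d$. Their result thus requires $d=O(\log M)$. Sets with many $(d+1)$-point hyperplanes are also studied in [6], with constants depending on $d$. For a dictionary with $M=2N$, the bounds above guarantee only a fraction of order $1/N$ of nondegenerate bases. We show that the correct fraction is $1/2-o(1)$, and we find the answer at every other fixed redundancy.

Our argument builds on the projection method of [4, 5, 7] and on a recent planar theorem [8], stated below as Theorem 2. The use of cell decompositions to localize collinear triples goes back to [9, 10], and [8] also contains a local-to-global result for cubics. The additional work here is to apply the planar theorem when lines may contain many points, and to recover the sharp constant as the dimension grows.

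## 2. ANALYSIS FOR ARBITRARY SIGNALS

**Theorem 1** *For every $\varepsilon>0$ there is $M_0$ such that, for all $M\ge M_0$, all $1\le N<M$, every real $\Phi$ satisfying the URP and every $t\ne0$,*

$$g\le(1+\varepsilon)\frac NM .$$

A nondegenerate solution comes from exactly one basis, and a degenerate one comes from at least $d+1$. This gives two consequences.

**Corollary 1** *Under the same conditions, (1) has at least*

$$\binom{M-1}{N}-\varepsilon\binom{M-1}{N-1}$$

*local minima with $N$ nonzero entries, and at most $(1+\varepsilon)\frac1M\binom{M}{N-1}$ local minima with fewer.*

At fixed $M/N>1$, then, no signal improves asymptotically on the case $D_0=1$ of (2). The constant in the second bound is also optimal, as the next result shows (see Appendix for all lemma proofs).

**Lemma 1** *For all $2\le N<M$, there are a real Fourier dictionary with the URP and a signal that has at least $\frac1M\binom M{N-1}$ solutions with exactly $N-1$ nonzero entries. For this signal, $g\ge N/M$.*

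This construction is a dictionary form of the cyclic examples in [5, 11].

Can $\varepsilon$ be dropped for all $M$? Take the eight columns

$$(s_1s_2,\ s_1s_3,\ s_2s_3,\ s_1s_2s_3,\ 1+2s_1+4s_2+6s_3)^T,\qquad s\in\{\pm1\}^3,$$

and $t=(0,0,0,0,1)^T$. The first four equations say that $w$ is an affine function on the cube. The last fixes its value at $(2,4,6)$. This point lies on none of the 20 planes spanned by the vertices, so the URP holds and the basic solutions correspond to those planes. Hence $\mathcal L=20<22=\binom75+1$ and $g=6/7>5/8$. The cube appears as an extremal configuration in [4].

## 3. ANALYSIS WHEN $N/M$ CONVERGES

If Theorem 1 were false, it would fail along a sequence with $M\to\infty$ and $N/M\to\rho$. The case $\rho=1$ is impossible because $g\le1$, and (3) excludes $\rho=0$. We therefore fix a sequence with $0<\rho<1$ and prove that $g\le N/M+o(1)$ along a subsequence. All $o(1)$ terms refer to this sequence, with other parameters held fixed.

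### 3.1. Solutions as Hyperplanes

Let $V=\{w:\Phi w\in\mathbb Rt\}$, which has dimension $d+1$. Each coordinate $w\mapsto w_i$ defines a point $i$ of $\mathbb P(V^*)=\mathbb{RP}^d$. The linear forms on this space are the elements of $V$. By the URP, any $d$ of the $M$ points are independent.

If $B$ is the complement of a basis, then $B$ spans the hyperplane defined by the corresponding basic solution. The points on this hyperplane are the zeros of that solution. So the solution is nondegenerate exactly when the hyperplane is *ordinary*, meaning that it contains only $d$ points. We call $B$ ordinary or degenerate accordingly.

Conversely, every spanning set of $M$ points in $\mathbb{RP}^d$ with any $d$ independent arises in this way. One takes the null space of $\Phi$ to consist of the forms vanishing at a generic point.

For an index set $F$ of size $d-r$, let $P_F$ be the projection of the remaining points from $F$. It consists of $N+r$ points in $\mathbb{RP}^r$, any $r$ of them independent. Its linear forms are the $w\in V$ that vanish on $F$. Expectations below are over uniformly random $F$ of the indicated size.

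Call a nonzero $w\in V$ *very sparse* if it has at most $N/2$ nonzero entries. Such a vector is unique up to scale, since two independent ones would combine into a null vector of $\Phi$ with at most $N$ nonzero entries. If it exists, we write $S$ for its support.

**Lemma 2** *Fix $K\ge1$. The fraction of $d$-sets spanning a hyperplane that has more than $d+K$ points, and is not defined by a very sparse vector, is $O(1/K)+o(1)$.*

We will repeatedly use the following fact. If subsets $X_i$ of an $n$-set have size at least $L$ and pairwise share at most $s$ elements, then

$$L^2\ge2sn\quad\Longrightarrow\quad \sigma\triangleq\sum_i|X_i|\le2n. \tag{4}$$

Indeed, Cauchy–Schwarz gives $\sigma^2/n\le\sigma+s\sigma^2/L^2$. By Bézout's theorem, (4) applies to distinct irreducible curves of degree at most $e$, with $s=e^2$.

### 3.2. Finding a Curve

**Theorem 2** *([8, Thm. 1.1], for bounded collinearity) For every $k$ and $\delta>0$ there are $c>0$ and $n_0$ with the following property. Suppose $n\ge n_0$ points in the real plane have at most $k$ on any line. Then every family of at least $\delta n^2$ collinear triples on distinct lines contains at least $cn^2$ triples whose points all lie on one irreducible cubic.*

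A *group curve* in $\mathbb{CP}^r$ is an irreducible curve of degree $r+1$ that spans the space and is not a smooth rational curve. For $r=2$, this means an irreducible cubic. We use these classical facts (see [5, Sec. 3] and [7, Sec. 3]):

- A group curve is elliptic, or rational with one node or cusp. It is embedded by a complete linear system.
- Its smooth points form an abelian group. In this group, $r+1$ points, counted with multiplicity, form a hyperplane section exactly when they sum to zero.
- For $r\ge3$, projection from a smooth point maps it isomorphically onto a group curve in $\mathbb{CP}^{r-1}$.
- For $r=3$, it is the complete intersection of two quadrics.

A *$K$-tie* of $P_F\subset\mathbb{RP}^r$ is an ordered tuple of $r+1$ distinct points on a hyperplane that contains at most $r+K$ points of $P_F$.

**Lemma 3** *Fix $r\ge2$, $K\ge1$ and $\varepsilon>0$. There is $\delta>0$ such that, for large $N$, the expected number of $K$-ties of $P_F$ lying on no group curve with at least $\delta N$ points of $P_F$ is at most $\varepsilon N^r$.*

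### 3.3. Counting Tangent Hyperplanes

How does a curve force ordinary hyperplanes? A hyperplane tangent to the curve uses one intersection point twice, and so it has no room for an extra point of the curve. The next lemma shows that tangencies are plentiful when $r$ is large.

**Lemma 4** *Let $X$ be a finite nonempty subset of an abelian group, and let $r\ge4$. Let $n_1$ and $n_2$ count the solutions in $X$ of $x_0+x_1+\dots+x_r=0$ and $2x_1+x_2+\dots+x_r=0$, respectively. Then*

$$n_2\ge\frac{n_1}{|X|}-\frac{2|X|^{r-1}}{r-1}.$$

Fix $0<\eta\le1/10$. Call a group curve *dominant* for $P_F$ if it misses at most $\eta N$ points of $P_F$. For large $N$ there is at most one. Suppose $|F|=d-3$ and $P_F$ has a dominant curve $E$. A *tangent triple* is an ordered triple $(k,x,y)$ of distinct points of $P_F$, smooth on $E$, such that $2k+x+y$ is a plane section of $E$.

**Lemma 5** *Let $N$ be large.*

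*(a) All but $10\eta N(N+3)$ tangent triples of $P_F$ span ordinary planes.*

*(b) Let $|C|=d-2$. Call distinct $k,k'\in C$ twins if, for some $x,y$, the triple $(k,x,y)$ is tangent in $P_{C-k}$ and $(k',x,y)$ is tangent in $P_{C-k'}$. Then $C$ contains at most one pair of twins.*

*Proof of Theorem 1:* It suffices to show that

$$1-g\ge\frac dN\,g-o(1). \tag{5}$$

After passing to a subsequence, one of two cases holds. In Case A, a very sparse vector exists and $|S|=D$ is constant. We then call an index set *admissible* if it contains at least two elements of $S$. In Case B, either no very sparse vector exists or $|S|\to\infty$. We then call every set admissible, and note that only $o(1)$ of the $d$-sets avoid $S$.

We first treat the inadmissible $d$-sets in Case A. Those avoiding $S$ are degenerate. Those meeting $S$ once are $Dd/(N-D+1)\ge d/N$ times as numerous, and almost all of them are ordinary. To see the last claim, note that a hyperplane through $i\in S$ has at most $d-1$ points outside $S$. So $B=A+i$ can be degenerate only if its hyperplane contains a second $i'\in S$. Then $i$, $i'$ and any $d-2$ elements of $A$ determine $A$. This leaves at most $D^2\binom M{d-2}/(d-1)=o\big(\binom Md\big)$ exceptions.

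Now let $f_1$ and $g_1$ be the fractions of all $d$-sets that are admissible and, respectively, ordinary and degenerate. To obtain (5), it remains to prove

$$f_1\ge\frac dN\,g_1-o(1). \tag{6}$$

Fix $r\ge100$, and set $K=r$ and $\eta=r^{-1/2}$. The constants in $O(1/r)$ and $O(\eta)$ below are absolute.

Generate a random $d$-set by choosing $F$ of size $d-r$ and then $r$ further points. In Case A, the further points miss $S$ with probability $1-o(1)$. By Lemma 2, the expected number of $K$-ties, counted only when $F$ is admissible, is at least $(g_1-O(1/r)-o(1))N^r$.

Apply Lemma 3 with $\varepsilon=1/r$. A group curve with $n$ points carries at most $n^r$ ties. By (4), the curves that have at least $\delta N$ points but are not dominant carry at most

$$\big(2(1-\eta)^{r-1}+o(1)\big)N^r=O(N^r/r)$$

ties in total. So the expected number of ties on a dominant curve, with $F$ admissible, is still at least $(g_1-O(1/r)-o(1))N^r$.

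Apply Lemma 4 to the points of $P_F$ that are smooth on the dominant curve. Ties through the singular point number $o(N^r)$, and solutions of the second equation with a repeated entry number $o(N^{r-1})$. We obtain, in expectation, at least

$$(g_1-O(1/r)-o(1))N^{r-1}$$

tuples of distinct points with $2x_1+x_2+\dots+x_r=0$ and $F$ admissible.

Project each tuple from $x_4,\dots,x_r$. The enlarged set $F'$ is admissible and has size $d-3$. The projected curve is dominant, and $(x_1,x_2,x_3)$ is a tangent triple. Let $\nu(F')$ count the tangent triples that span ordinary planes, with $\nu(F')=0$ unless $F'$ is admissible and has a dominant curve. Double counting and Lemma 5(a) give

$$\mathbb E\,\nu(F')\ge(g_1-O(\eta)-o(1))N^2 .$$

Finally, let $|C|=d-2$. For $k\in C$, let $\nu(C,k)\le N+2$ count the triples in $\nu(C-k)$ that begin with $k$. Then

$$\mathbb E\sum_{k\in C}\nu(C,k)=\frac{d-2}{N+3}\,\mathbb E\,\nu(F').$$

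Each such triple $(k,x,y)$ gives an ordered pair $(x,y)$ for which $C+x+y$ is admissible and ordinary. By Lemma 5(b), the sum overcounts these pairs by at most $N+2$. Dividing by $(N+2)(N+1)$ gives

$$f_1\ge\frac dN\big(g_1-O(\eta)\big)-o(1).$$

Since $r$ is arbitrary, (6) follows. ■

## 4. CONCLUSIONS

For real dictionaries with the URP and fixed redundancy, the smallest possible number of local minima of (1) is $(1+o(1))\binom{M-1}N$. The largest possible number of degenerate solutions is $(1+o(1))\frac1M\binom M{N-1}$. At $M=2N$, the combinatorial bound (3) allows about twice as many, so the geometry is essential. The threshold $M_0$ is not explicit, and we have not determined the exact minimum. The first bound of Corollary 1 also loses its force as $M/N\to1$.

## 5. APPENDIX

*Proof of Lemma 1:* Consider the real trigonometric polynomials with nonnegative frequencies $\frac{N-1}2,\frac{N-3}2,\dots$. They form a space of dimension $N$. Let column $j$ be evaluation at $\theta_j=2\pi j/M$, for $0\le j<M$. A nonzero polynomial has at most $N-1$ zeros in $[0,2\pi)$, so the URP holds.

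For $|T|=N-1$, the polynomials vanishing on $T$ are the multiples of $\prod_{j\in T}\sin\frac{\theta-\theta_j}2$. The top-frequency part of this product has phase $\frac\pi M\sum_{j\in T}j$ modulo $\pi$, up to a fixed shift. So for each residue $s$ there is a functional $t_s\ne0$ of the top-frequency part such that $T$ spans $t_s$ exactly when $\sum_{j\in T}j\equiv s\pmod M$.

Some $s$ has at least $\binom M{N-1}/M$ such sets. No $N-2$ columns span $t_s$, since their different extensions have different sums. The resulting solutions are therefore distinct, and each comes from $d+1$ bases. ■

*Proof of Lemma 2:* Write a random $d$-set as $C+x+y$ with $|C|=d-2$. By the Szemerédi–Trotter theorem [12], $P_C$ has $O(N^2/k^3+N/k)$ lines with at least $k$ points. Summing dyadically, $O(N^2/K+\delta N^2)$ pairs lie on lines with between $K$ and $\delta N$ points.

For longer lines, generate $C$ from a set $F$ of size $d-r$ by adding $r-2$ random points. Distinct hyperplanes share fewer than $r$ points of $P_F$. By (4), at most $3/\delta$ of them contain more than $\delta N$ points. Unless it comes from a very sparse vector, each has fewer than $N/2+r$ points. It then contains all the added points with probability at most $(2/3)^{r-2}$, for large $N$. Take $\delta=1/K$ and then $r$ large. ■

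*Proof of Lemma 3 for $r=2$:* Write $C$ for $F$, and put $m=N+2$.

*Step 1: Pencils are rare.* An *$R$-pencil* of $P_C$ consists of a point $a$ and a collinear triple whose line misses $a$, subject to one condition. The images of the triple in the projective line $P_{C+a}$ must lie in an arc containing at most $R$ points, counted with multiplicity.

Fix $A=C+a$. At most $mR^2$ triples lie in such arcs of $P_A$. Each forms a pencil for at most one choice of $a\in A$. Indeed, the hyperplanes arising from two choices would share $d$ points and so coincide, and this common hyperplane would contain $a$. The expected number of $R$-pencils is therefore at most $m^2R^2/(d-1)=o(m^2)$.

*Step 2: Nested cells.* Dualize $P_C$ to an arrangement of $m$ affine lines with all vertices finite. Up to ordering, a tie is a triple of lines through a vertex of multiplicity at most $K+2$. Each vertex carries $O_K(1)$ ties.

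Repeated polynomial bisection [13] gives polynomials $h_1,h_2,\dots$ with $\deg h_j=O(2^{j/2})$, such that each strict sign class of $h_1,\dots,h_j$ contains at most $m^2/2^j$ vertices. For $1\le R\le m$, call the classes at level $j=\lceil2\log_2(m/R)\rceil$ the *$R$-cells*. These cells are nested as $R$ varies. There are at most $2(m/R)^2$ of them, each with at most $R^2$ vertices.

The polynomial $h_1\cdots h_j$ has degree $O(m/R)$. So $O(m^2/R)$ vertices lie on its zero set, and each line outside the zero set is cut into $O(m/R)$ segments. If $n_\Delta$ is the number of segments in the cell $\Delta$, then

$$\sum_\Delta n_\Delta=O(m^2/R). \tag{7}$$

Choose $\theta>0$ small, and then $R_*$ large in terms of $\theta$. Use scales $R_0<R_1<\dots<R_J=m$, where $R_{i+1}=R_i^{6/5}$ and $R_*\le R_0<R_*^{6/5}$.

*Step 3: The smallest scale.* Let $R=R_0$. Discard the vertices on the zero set. Discard also the cells with $n_\Delta>R/\theta$, which contain $O(\theta m^2)$ vertices by (7).

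Among the remaining cells, discard any in which a segment is crossed by three concurrent lines whose common point is off the line of that segment. Each such cell gives a different $(R/\theta)$-pencil. By Step 1, this costs $o(m^2)$ vertices in expectation.

In a remaining cell $\Delta$, let $W$ be the set of lines having at least $\theta^2R$ vertices in $\Delta$. Discard the at most $\theta R^2$ vertices of $\Delta$ on other lines. Suppose $s$ lines of $W$ have a common point. Each crosses at least $\theta^2R-1$ segments of $\Delta$ whose lines miss that point. No such segment is crossed by three of them. Hence $s(\theta^2R-1)\le2R/\theta$, and so $s\le4/\theta^3$.

Theorem 2 now applies to the points dual to $W$, with $k=\lceil4/\theta^3\rceil$ and $\delta=\theta^3$. As long as $\theta R^2$ retained vertices of $\Delta$ carry an unlabelled tie, choose one such tie at each. Note that $\sqrt\theta R\le|W|\le R/\theta$. The theorem gives an irreducible cubic containing at least $c\theta R^2$ of the chosen ties, and hence at least $\sqrt{c\theta}\,R\ge R^{3/4}$ points dual to $W$. Label those ties with that cubic and repeat. At the end, discard the unlabelled ties.

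We have lost $O_K((\theta+1/R_0)m^2)+o(m^2)$ ties in expectation. The following statement now holds for $R=R_0$:

(∗) Each retained tie lies on its label, and at least $R^{3/4}$ points of that label have dual lines meeting the $R$-cell of the tie.

*Step 4: Larger scales.* Suppose (∗) holds at $R_{i-1}$, and let $R=R_i$. Discard the $R$-cells with $n_\Delta>R^{6/5}$. By (7), they contain $O(m^2R^{-1/5})$ vertices.

In a remaining cell, let $n_\Gamma$ count the points of a label $\Gamma$ whose dual lines meet the cell. Every label in use there has $n_\Gamma\ge R^{5/8}$. Since $R^{5/4}\ge18R^{6/5}$ for large $R_*$, (4) gives $\sum_\Gamma n_\Gamma\le2n_\Delta$.

A label carries at most $n_\Gamma^2$ unordered ties in the cell. Discarding the labels with $n_\Gamma<R^{3/4}$ therefore costs at most $2R^{3/4}n_\Delta$ of them. By (7), the total cost is $O(m^2R^{-1/4})$. This restores (∗).

The losses over all scales sum to $O_K(m^2R_0^{-1/5})$. At the last scale there is a single cell, and $\sum_\Gamma n_\Gamma\le2m$. Labels with fewer than $\delta m$ points thus carry $O(\delta m^2)$ ties. Taking $\theta$, $1/R_*$ and $\delta$ small completes the case $r=2$.

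*Proof of Lemma 3 for $r\ge3$:* We use induction on $r$. Write $Q=P_F$, which has no three collinear points. Any $r$ points of a tie determine the last up to $K$ choices. So a given set of $j\le r$ points lies in $O_{r,K}(N^{r-j})$ ties.

If $T$ is a tie and $k\in T$, then $T-k$ is a tie of $P_{F+k}$. By induction, we may discard $\varepsilon N^r/3$ ties in expectation and assume that every $T-k$ lies on a group curve $\gamma_k$ with at least $\delta'N$ points. By (4), there are $O(1/\delta')$ candidates for $\gamma_k$ at each $k$.

Let $Z_k$ be the cone over $\gamma_k$ with vertex $k$. It is an irreducible surface of degree $r$. For distinct $k,x\in T$ we have $Z_k\ne Z_x$, since an irreducible surface that is a cone from two points is a plane. Thus $Z_k\cap Z_x$ consists of points and curves of total degree at most $r^2$, and it contains $T-k-x$.

Discard $T$ if, for some $k,x$, a point of $T-k-x$ lies on a component of $Z_k\cap Z_x$ with fewer than $\delta N$ points of $Q$. This costs $O_{r,K}(\delta N^r/\delta'^2)$ ties, which is at most $\varepsilon N^r/3$ for small $\delta$.

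Call an irreducible curve *rich* if it has degree at most $r^2$ and contains at least $\delta N$ points of $Q$. There are boundedly many rich curves, and none is a line. At a cost of $O(N^{r-1})$, discard the ties of the following kinds.

1. Ties containing a point that lies on two rich curves or is singular on one.
2. Ties containing a point of a nonplanar rich curve from which the projection of that curve is not birational. There are boundedly many such points [5, Lemma 2.2].
3. Ties containing $k,z$ such that, for some rich $E$, the projection of $z$ from $k$ lies in the closure of the image of $E\setminus\{k\}$ but not in the image itself. There are boundedly many such $z$ for each $k$.
4. If $r=3$, ties whose plane contains a point common to two rich curves. Only $O(N)$ pairs are collinear with such a point, and any other pair determines the plane.

Each point $y$ of a retained tie $T$ now lies on a unique rich curve $E_y$. Moreover, $E_y\subset Z_k$ for every $k\in T-y$.

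We claim that $E_y=E_z$ for all $y,z\in T$. Choose two further points $k,x\in T$, and let $\Pi$ be the hyperplane of $T$. Since $\gamma_x$ has degree $r$, the set $\Pi\cap Z_x$ is the union of the lines $xv$ with $v\in T-x$.

The projection of $E_y$ from $k$ is dense in $\gamma_k$. By item 3, $E_y$ contains a point $o\ne k$ of the line $kz$. This point also lies on one of the lines $xv$. Either $o=z$, or four points of $T$ are coplanar. The latter forces $r=3$ and $o=kz\cap xy$. Symmetrically, either $y\in E_z$, or $r=3$ and $kz\cap xy\in E_z$. Items 1 and 4 now give $E_y=E_z$.

So $T$ lies on one rich curve $E$. This curve contains $k$ and projects onto $\gamma_k$, so it spans $\mathbb{CP}^r$. By items 1 and 2, it has degree $r+1$.

It remains to exclude smooth rational $E$. For $r=3$, the points on such a curve span $O(N^{8/3})$ coplanar quadruples [7, Thm. 1.4]. For $r\ge4$, its projection from any but three of its points is again smooth rational [5, Lemma 3.7], whereas $\gamma_k$ is not. In both cases $o(N^r)$ ties are affected. ■

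*Proof of Lemma 4:* For a character $\chi$ of the discrete group generated by $X$, let $\mu(\chi)$ be its average over $X$. Integrating against Haar probability measure on the dual group gives

$$\frac{n_1}{|X|^{r+1}}=\int\mu(\chi)^{r+1},\qquad \frac{n_2}{|X|^{r}}=\int\mu(\chi^2)\mu(\chi)^{r-1},\qquad \int|\mu|^2=\frac1{|X|}.$$

Now $\mu(\chi^2)-\mu(\chi)^2$ is the average of $(\chi(x)-\mu(\chi))^2$, so its modulus is at most $1-|\mu(\chi)|^2$. The first two integrals therefore differ by at most

$$\frac1{|X|}\max_{0\le s\le1}(1-s^2)s^{r-3}\le\frac{2}{(r-1)|X|}.$$

Multiplying by $|X|^r$ gives the result. ■

*Proof of Lemma 5:* (a) The plane of a tangent triple $(k,x,y)$ contains the tangent line at $k$ and meets $E$ only at $k,x,y$. If it is not ordinary, it contains one of the at most $\eta N$ points $z\in P_F\setminus E$.

If $z$ is off the tangent line at $k$, then $k$ and $z$ determine the plane, and so they account for at most two triples. On the other hand, $z$ lies on the tangent lines of at most eight smooth points. Indeed, projection from a general line through $z$ gives a degree-four map from the normalization of $E$ to $\mathbb{CP}^1$. This map is ramified at each such point, and Riemann–Hurwitz allows at most eight. Each of these points begins at most $N+3$ triples. So each $z$ accounts for at most $10(N+3)$ triples.

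(b) Let $k,k'$ be twins, with dominant curves $E,E'$. Their projections to the plane of $P_C$ are irreducible cubics that each miss at most $\eta N$ points. They are therefore the same cubic $\gamma$. Let $\tau,\tau'\in\gamma$ be the images of the tangent lines at $k,k'$. The line $xy$ meets $\gamma$ in the three distinct points $x,y,\tau$, and also in $x,y,\tau'$. Hence $\tau=\tau'$.

Choose $u\in V$ vanishing on $C-k$ but not at $k$. Together with three coordinates on the plane of $P_C$, it gives coordinates on the space of $P_{C-k}$. The two quadrics defining $E$ pass through $k$, so they have the form

$$u\,l_1+q_1=0,\qquad u\,l_2+q_2=0 .$$

Here the $l_i$ are linear and the $q_i$ are quadratic in the plane coordinates. Since $k$ is smooth, $l_1$ and $l_2$ are independent, and their common zero is $\tau$. The form $l_1q_2-l_2q_1$ vanishes on $\gamma$. It is nonzero, as otherwise both quadrics would be reducible.

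Describe $E'$ in the same way, using $u'$ and $q_i'$. Since $\tau=\tau'$, we may use the same $l_1,l_2$. After multiplying $u',q_1',q_2'$ by a common complex scalar, we have

$$l_1q_2-l_2q_1=l_1q_2'-l_2q_1'.$$

It follows that $q_i-q_i'=l_ih$ for one linear form $h$ in the plane coordinates.

Consider an index outside $C$ whose images lie on both $E$ and $E'$. Its image in the plane is not $\tau$, because the projection of $E$ is an isomorphism taking $k$ to $\tau$. Subtracting the equations shows that

$$w\triangleq u-u'+h\in V\otimes\mathbb C$$

vanishes at this index. Within $C$, the vector $w$ is nonzero exactly at $k$ and $k'$. It thus has at most $2\eta N+2\le N/2$ nonzero entries. Its real and imaginary parts are therefore multiples of the very sparse vector. Hence $\{k,k'\}=S\cap C$, which determines the pair. ■
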